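# Weighted Thresholds in Monotone Logarithmic Depth, and Polynomial-Size LPs that Imply All Knapsack Cover Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single capacity constraint on 0/1 variables is the basic ingredient of unsplittable flow and of many other packing and covering problems. When the numbers are small, its dynamic program can be embedded into a compact linear program. We give an embedding technique for arbitrarily large numbers.

Our main result is that every weighted threshold function with $n$ variables and nonnegative weights has a monotone formula of depth $O(\log n)$, and hence of polynomial size. The previous bounds were $O(\log^2 n)$ and $n^{O(\log n)}$ [Beimel and Weinreb, IPL 2006]. For rational weights the formula can be constructed in polynomial time.

Using these formulas, we construct a polynomial-size extended formulation that satisfies all knapsack cover inequalities exactly. The formulation of [Bazzi et al., SODA 2017] has quasi-polynomial size and satisfies weakened inequalities. For every fixed $W$, we also construct a polynomial-size relaxation of knapsack that is exact for all profit vectors in $\{0,\dots,W\}^n$ simultaneously. Finally, weighted threshold access structures admit perfect secret sharing with shares of polynomial size.

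## 1 Introduction

In the *Unsplittable Flow Problem on a Path* (UFPP), each task has a demand, a profit and a subpath, and we look for a most profitable set of tasks that respects the edge capacities. Each edge contributes a constraint
$$\sum_{i=1}^n d_i x_i\le u,\qquad x\in\{0,1\}^n,$$
with positive integer demands $d_i$ and capacity $u$. In covering problems the inequality is reversed. We write $d(A):=\sum_{i\in A}d_i$.

The natural LP relaxations of these problems are weak, and there are two common ways to strengthen them. Anagnostopoulos, Grandoni, Leonardi and Wiese [2] use both for UFPP.

The first way is to add valid inequalities. On the packing side, a *rank constraint* [10] bounds the number of tasks that can be selected from a given set. On the covering side, the standard tools are the *knapsack cover inequalities* of Carr et al. [9]:
$$\sum_{i\notin A}\min\{d_i,u_A\}\,x_i\ \ge\ u_A\qquad\text{for all } A \text{ with } u_A:=u-d(A)>0. \tag{KC}$$
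Both families have exponentially many members.

The second way is to embed a dynamic program (DP) into the LP [2, 19]. This is exact, but the DP must have few states, and these must not depend on the profits. Neither textbook DP for knapsack qualifies. The one indexed by demands has exponentially many states, and the one indexed by profits changes with the objective.

We ask whether these families of inequalities can nevertheless be enforced exactly by a small LP. Bazzi et al. [4] linked this question to an open problem in circuit complexity. A *weighted threshold function* is a function $f:\{0,1\}^n\to\{0,1\}$ with $f(x)=1$ iff $d\cdot x\ge u$, where $d\ge0$. The problem is whether each such function has a *monotone formula* of logarithmic depth, that is, a formula with binary AND and OR gates and no negations.

### 1.1 Our Contribution

**Weighted threshold functions.** We prove that depth $O(\log n)$ always suffices (see Section 2). This is optimal up to the constant factor. For rational weights the construction takes polynomial time. To the best of our knowledge, the best previous bound on the formula size was $n^{O(\log n)}$ [5]. As a consequence, the share size for perfect weighted threshold secret sharing also drops from $n^{O(\log n)}$ to $n^{O(1)}$.

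The proof reduces the problem to a two-player game in which, essentially, the first nonzero entry of a nonnegative vector must be located. Binary search spends $\Theta(\log n)$ bits in each of $\Theta(\log n)$ rounds. We use a Newton-type iteration that spends $O(1)$ bits per round. Its estimates may be wrong, but a single audit at the end turns any relevant error into a solution of the game.

**Knapsack cover inequalities.** We construct in polynomial time an extended formulation that contains all solutions of $d\cdot x\ge u$ and satisfies every inequality (KC) exactly (see Section 4). It does not depend on the costs. Thus any integrality gap proved for a 0/1 covering program using the inequalities (KC) of its rows holds, without loss, for an explicit LP of polynomial size.

**Knapsack with bounded profits.** For every integer $W\ge1$ we construct a relaxation of $d\cdot x\le u$ of size $n^{O(W^2)}$ whose optimum equals the integer optimum for all profits in $\{0,\dots,W\}^n$ (see Section 5). The demands, the capacity and the optimal value are unrestricted. The case $W=1$ gives all rank constraints of a single edge.

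Our formulations imply the stated inequalities and may be strictly stronger than them. The exponents in the polynomial bounds are large, and we make no claim about practical performance.

### 1.2 Preliminaries and Related Work

An *extended formulation* of a polytope is a linear system that projects onto it. Its *size* is the number of variables and constraints. We assume $n\ge2$ and use two known results.

**Fact 1 ([1]; see also [22]).** *For all $M\ge 2$ and $1\le k\le M$, the function "at least $k$ of $M$ bits are 1" has a monotone formula of depth $O(\log M)$, constructible in time $M^{O(1)}$.*

**Fact 2 ([13]).** *A weighted threshold function given by rational numbers can be rewritten, in polynomial time, with nonnegative integer weights and an integer threshold of $O(n^3)$ bits each.*

Beimel and Weinreb [5] gave monotone circuits of polynomial size and depth $O(\log^2 n)$ for weighted threshold functions. Chen, Oliveira and Servedio [11] showed that constant-depth monotone circuits of unweighted majority gates cannot compute all of these functions in polynomial size. We work with the communication games of Karchmer and Wigderson [17]. Our digit-by-digit reduction is in the spirit of [5]. It leads to a relaxation of the fork game of Grigni and Sipser [15], whose original version needs $\Omega(\log^2 n)$ bits. The progress measure of our iteration is inspired by the analysis of the discrete Newton method [21].

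The connection between these games and extended formulations is due to Hrubeš [16] and to Göös, Jain and Watson [14]. Bazzi et al. [4] used it to obtain a formulation of size $(1/\varepsilon)^{O(1)}n^{O(\log n)}$ for the inequalities (KC) with right-hand sides multiplied by $2/(2+\varepsilon)$. They observed that formulas of logarithmic depth would make this size polynomial. Section 4 starts from their distinction between large and small items and removes the $\varepsilon$. The embedding in Section 3 is the operation of Fiorini, Huynh and Weltge [12], which builds on disjunctive programming [3].

Some restriction on the inequalities is unavoidable, since the full knapsack polytope can require formulations of size $2^{\Omega(\sqrt n)}$ [20]. Bienstock [7] gave $(1+\varepsilon)$-approximate formulations for the packing version, of polynomial size for fixed $\varepsilon$. Exact separation is NP-hard already for cover inequalities [18]. For the covering version, Bienstock and Zuckerberg [8] separate the valid inequalities with bounded integer coefficients up to an additive tolerance.

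## 2 Logarithmic Depth for Weighted Threshold Functions

Let $f$ be a nonconstant weighted threshold function. Alice holds $x\in f^{-1}(1)$ and Bob holds $y\in f^{-1}(0)$. They exchange bits in order to find an index $i$ with $x_i=1$ and $y_i=0$.

We recall how a protocol gives a formula [17]. For a node $v$ of the protocol tree, let $X_v$ and $Y_v$ be the inputs consistent with the announcements of Alice and of Bob, respectively. Label a leaf $v$ with

- the $i$-th variable, if it equals 1 on $X_v$ and 0 on $Y_v$;
- the constant 0, if $X_v=\emptyset$;
- the constant 1, if $Y_v=\emptyset$.

Turn Alice's nodes into OR gates and Bob's nodes into AND gates. By induction, the subformula at $v$ equals 1 on $X_v$ and 0 on $Y_v$. Hence the root computes $f$, and the constants can then be eliminated.

To construct the formula efficiently, we must also label the leaves that no pair of inputs reaches. We therefore run our protocols on arbitrary transcripts, with the following convention. The proofs below combine announced numbers using relations that hold for each player separately. These are range bounds, the displayed definitions and linear identities, and agreement with that player's earlier claims and residues. If the numbers announced by one player violate such a relation, that player has no consistent input, and we stop with the corresponding constant. Otherwise the argument proceeds as written. In this way the tree and its labels are computable from the transcripts in polynomial time.

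Our basic subroutine passes from a comparison of sums to a comparison of single terms.

**Lemma 1.** *Suppose that Alice knows integers $A_1,\dots,A_m$ and Bob knows integers $B_1,\dots,B_m$, all in $[-K,K]$, and that they have announced sums with $\sum_i A_i>\sum_i B_i$. With $O(\log(2mK))$ further bits they can find an index $i$ and announce values $A_i>B_i$. The same holds with the players exchanged.*

*Proof.* Encode each integer $A$ by the $2K$ bits $[A\ge k]$, for $-K<k\le K$. Take the formula of Fact 1 on $2mK$ bits with threshold $mK+\sum_iA_i$. It is true on Alice's bits and false on Bob's. The players descend from its root. At an OR gate Alice names a child that is true for her, and at an AND gate Bob names a child that is false for him. They arrive at a bit certifying $A_i\ge k>B_i$, and then announce $A_i$ and $B_i$. ∎

Lemma 1 costs $O(\log n)$ bits only for polynomially bounded numbers. We next reduce our problem to a game on such numbers.

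In the *ordered fork game* with parameter $N\ge2$, Alice holds integers $a_1,\dots,a_\ell$ and Bob holds integers $b_1,\dots,b_\ell$. Here $\ell\le N$ and all entries lie in $[-N,N]$. Set $a_0=b_0=0$ and $z:=a-b$. The players have announced $a_\ell$ and $b_\ell$, and $z_\ell>0$. They must find an index $j\ge1$ such that
$$z_j<0\qquad\text{or}\qquad z_{j-1}=0<z_j,$$
and announce their entries at $j-1$ and $j$.

**Lemma 2.** *Let $f$ have integer weights and threshold below $2^\ell$. The players can find an index $i$ with $x_i=1$ and $y_i=0$ using one ordered fork game with parameter $\max\{n,\ell\}$ and $O(\log n)$ further bits.*

*Proof.* For every integer $j\ge0$ define
$$d^{(j)}:=\lfloor 2^{j-\ell}d\rfloor,\qquad u^{(j)}:=\lfloor 2^{j-\ell}u\rfloor,\qquad D_j(v):=d^{(j)}\cdot v-u^{(j)},$$
where the vector is rounded coordinatewise. Each rounding loses less than 1. Since $d\cdot x\ge u>d\cdot y$, we obtain
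$$D_j(x)\ge 1-n\quad\text{and}\quad D_j(y)\le0\qquad\text{for all } j\ge 0. \tag{1}$$
Moreover, $D_0$ is identically zero and $D_\ell(x)\ge0>D_\ell(y)$. The players play the ordered fork game on
$$a_j:=\min\{D_j(x),1\},\qquad b_j:=\max\{D_j(y),-n\}.$$
By (1), whenever $a_j\le b_j$ neither value is truncated, so $a_j=D_j(x)$ and $b_j=D_j(y)$.

For $j\ge0$ and $k\ge1$, the vector $r:=d^{(j+k)}-2^kd^{(j)}$ has entries in $\{0,\dots,2^k-1\}$. For every $v$ it satisfies
$$D_{j+k}(v)=2^kD_j(v)+r\cdot v-\big(u^{(j+k)}-2^ku^{(j)}\big). \tag{2}$$

Suppose that the game ends with $z_j=0<z_{j+1}$, and take $k=1$. Then $D_j(x)=D_j(y)$ and $D_{j+1}(x)\ge a_{j+1}>b_{j+1}\ge D_{j+1}(y)$. Hence (2) gives $r\cdot x>r\cdot y$.

Suppose instead that it ends with $z_j<0$, and take $k=\lceil\log_2n\rceil$. By (1) and (2),
$$r\cdot x-r\cdot y\ \ge\ (1-n)-2^kz_j\ \ge\ 1-n+2^k\ \ge\ 1.$$

In both cases the entries of $r$ are at most $2n$. The players announce $r\cdot x$ and $r\cdot y$ and apply Lemma 1 to the terms $r_ix_i$ and $r_iy_i$. The resulting index has $x_i=1$ and $y_i=0$. ∎

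### 2.1 A Protocol for the Ordered Fork Game

We now solve the ordered fork game with $O(\log N)$ bits.

A *form* is a linear function $F(z)=\sum_{j=1}^\ell\lambda_jz_j$ whose coefficients are known to both players. We write $F\preceq F'$ if the inequality holds coefficientwise. Each form below has coefficients of absolute value $N^{O(1)}$ with a common denominator $N^{O(1)}$.

To *test* a form $F\succeq0$, the players announce $F(a)$ and $F(b)$. If $F(z)<0$, then Lemma 1, applied after clearing denominators, finds an index with $z_j<0$. This finishes the game. Otherwise the test *passes*. A test costs $O(\log N)$ bits, and we will perform only a constant number of tests.

For a number $p$ and a step length $h>0$, define
$$F_{p,h}(z):=\sum_{1\le j\le \ell,\ j\le p-h}(p-j)\,z_j .$$
For intuition, suppose that $z\ge0$. The function $t\mapsto\sum_j\max\{t-j,0\}z_j$ is then convex, and its largest root is the first index with $z_j>0$. The number $F_{p,h}(z)$ is the value at $p$ of a tangent taken at $p-h$. We will move $p$ towards the root.

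The form $F=F_{p,h}$ has two *successors*, $F^{\uparrow}:=F_{p,2h}$ and $F^{\downarrow}:=F_{p-h/2,\,h/2}$. They satisfy
$$0\preceq F^{\uparrow}\preceq F,\qquad \tfrac12F\preceq F^{\downarrow}\preceq\tfrac34F+\tfrac14F^{\uparrow}. \tag{3}$$
Indeed, $F^{\uparrow}$ keeps exactly those coefficients of $F$ that are at least $2h$. The form $F^{\downarrow}$ subtracts $h/2$ from each nonzero coefficient. This removes at most half of any coefficient, and at least a quarter of any coefficient below $2h$.

**The walk.** Start with $F_0:=F_{\ell+1,1}$ and test $F_0-z_\ell$. If the test passes, both players know the value $g_0:=F_0(z)\ge z_\ell\ge 1$.

At time $t$ the players have a form $F_t$ and a common positive number $g_t$, which is their estimate of $F_t(z)$. Let $\delta_t:=g_t/100$. If $g_t<1/2$, they stop. Otherwise, for each $G\in\{F_t^{\uparrow},F_t^{\downarrow}\}$, they compute
$$\alpha(G):=\lfloor G(a)/\delta_t\rfloor\qquad\text{and}\qquad\beta(G):=\lfloor G(b)/\delta_t\rfloor,$$
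respectively, and announce these integers *modulo 105 only*. Let $\rho(G)\in\{0,\dots,104\}$ be the residue of $\alpha(G)-\beta(G)$. They proceed as follows:

- If $\rho(F_t^{\uparrow})\ge25$, they *move up* and set $F_{t+1}:=F_t^{\uparrow}$.
- Otherwise, if $25\le\rho(F_t^{\downarrow})\le85$, they *move down* and set $F_{t+1}:=F_t^{\downarrow}$.
- Otherwise they stop, and we call the walk *stuck*.

After a move, let $\alpha_{t+1},\beta_{t+1},\rho_{t+1}$ be the numbers belonging to the chosen successor, and set $g_{t+1}:=\rho_{t+1}\delta_t$. Each round costs $O(1)$ bits. Note that
$$\big|G(z)/\delta_t-(\alpha(G)-\beta(G))\big|<1\qquad\text{and}\qquad\delta_t\le4\delta_{t+1}. \tag{4}$$

**Lemma 3.** *The walk stops at a time $T=O(\log N)$, whether or not its estimates are correct.*

*Proof.* The parameter $p$ never increases, so $p\le\ell+1$. If $2h>\ell$, then $F^{\uparrow}$ is the zero form, its residue is 0, and the walk does not move up. Hence $h\le\ell$ throughout.

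After $m$ down moves there have therefore been at most $m+\log_2\ell$ up moves. An up move multiplies the estimate by at most $1.04$, and a down move multiplies it by at most $0.85$. The estimate is thus at most $g_0\cdot\ell\cdot0.884^{m}$. Since $g_0\le2N^3$, it falls below $1/2$ after $O(\log N)$ moves. ∎

It follows that the coefficients of each $F_t$ are multiples of $2^{-T}$ and that $\delta_t\ge4^{-T}/100$. In particular, all $\alpha_t$ and $\beta_t$ have absolute value $N^{O(1)}$.

**The audit.** The estimates can be wrong because only residues were exchanged. Define the integer *overflows* by $k_0:=0$ and
$$105\,k_t:=\alpha_t-\beta_t-\rho_t\qquad(1\le t\le T).$$
By (4), for $t\ge1$ we have
$$\big|F_t(z)/\delta_{t-1}-\rho_t-105k_t\big|<1. \tag{5}$$
Recall that $\rho_t\le104$, that $\rho_t\delta_{t-1}=100\delta_t$, and that $\delta_{t-1}\le4\delta_t$. Hence
$$\begin{aligned}
k_t<0&\ \Longrightarrow\ F_t(z)<0,\\
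k_t\ge0&\ \Longrightarrow\ 96\,\delta_t<F_t(z)<(104+420k_t)\,\delta_t.
\end{aligned} \tag{6}$$
This also holds for $t=0$, where $F_0(z)=100\delta_0$.

**Lemma 4.** *With $O(\log N)$ further bits, the players either finish the game or establish that $96\delta_T<F_T(z)<104\delta_T$.*

*Proof.* The players test $F_T$. The announced values determine $k_T$. If the test passes, then $k_T\ge0$ by (6), and if $k_T=0$ then (6) gives the claimed bounds.

Suppose that $k_T>0$. Put $A_0=B_0=0$, and $A_t:=\alpha_t-\rho_t$ and $B_t:=\beta_t$ for $t\ge1$. Alice knows all $A_t$, Bob knows all $B_t$, and $A_t-B_t=105k_t$. Telescoping gives
$$\sum_{t=0}^{T-1}4^{T-1-t}(A_{t+1}-4A_t)=A_T>B_T=\sum_{t=0}^{T-1}4^{T-1-t}(B_{t+1}-4B_t).$$
Since $T=O(\log N)$, all terms have absolute value $N^{O(1)}$. Lemma 1 therefore finds, with $O(\log N)$ bits, a time $t$ with $k_{t+1}\ge4k_t+1$.

The players test $F_t$. If this test passes, then $k_t\ge0$, and (5) and (6) give
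$$F_{t+1}(z)>\big(25+105(4k_t+1)-1\big)\delta_t>(104+420k_t)\delta_t>F_t(z).$$
By (3) we have $F_t-F_{t+1}\succeq0$. Testing this form finishes the game. ∎

**Lemma 5.** *The ordered fork game can be solved with $O(\log N)$ bits.*

*Proof.* Run the walk and the audit, and suppose that the game is not yet finished. Write $F=F_T=F_{p,h}$ and $\delta=\delta_T$, so that $96\delta<F(z)<104\delta$.

*Case 1: the walk is stuck.* The players test the four differences given by (3). Suppose that all four tests pass. Then $0\le F^{\uparrow}(z)<104\delta$ and $48\delta<F^{\downarrow}(z)<104\delta$. By (4), for both successors the integer $\alpha-\beta$ lies in $\{0,\dots,104\}$, so it equals the residue $\rho$.

The walk did not move up, so $\rho(F^{\uparrow})\le24$ and $F^{\uparrow}(z)<25\delta$. Consequently
$$48\delta<F^{\downarrow}(z)<\tfrac14(3\cdot104+25)\delta=84.25\,\delta .$$
This gives $48\le\rho(F^{\downarrow})\le85$, so the walk would have moved down. Hence one of the tests fails and finishes the game.

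*Case 2: $g_T<1/2$.* Now $0<F(z)<1$. Let $m:=\lfloor p-h\rfloor$. We have $m\ge1$ because $F$ is not the zero form, and $m\le\ell$ because $p-h$ never increases. All coefficients of $F$ are at most $\ell$, and those with index below $m$ exceed 1.

Let $Z$ be the form $z_1+\dots+z_{m-1}$. The players announce their values of $Z$ and their entries at $m-1$ and $m$. They then test the four forms
$$F-Z,\qquad z_{m-1},\qquad Z-z_{m-1},\qquad \ell\,(Z+z_m)-F,$$
all of which have nonnegative coefficients. Suppose that the tests pass. The first gives $Z(z)<1$, and hence $Z(z)\le0$ by integrality. The next two give $Z(z)=z_{m-1}=0$. The last gives $z_m>0$. Thus $m$ is a valid answer. ∎

**Theorem 1.** *Every nonconstant weighted threshold function of $n$ variables has a monotone formula of depth $O(\log n)$ and size $n^{O(1)}$. If the weights and the threshold are rational, the formula can be constructed in polynomial time.*

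*Proof.* Every weighted threshold function has a rational representation. By Fact 2 we may take $\ell=O(n^3)$. Lemmas 2 and 5 then give a protocol with $O(\log n)$ bits. Its tree has $n^{O(1)}$ nodes and is converted into a formula as described at the start of this section. ∎

A monotone formula with $S$ leaves gives a perfect linear secret sharing scheme over any finite field, in which the shares of one field element consist of $S$ field elements in total [6].

**Corollary 1.** *Every weighted threshold access structure on $n$ parties has a perfect linear secret sharing scheme, over any finite field, with shares of $n^{O(1)}$ field elements per secret element.*

## 3 Embedding Monotone Formulas into Linear Programs

Let $P\subseteq[0,1]^n$ be given by an extended formulation $Mx+M'\xi\le e$. Let $v\cdot x\ge\gamma$ be an inequality with rational coefficients of any sign. Following [12], we define a polytope $P[v,\gamma]$ that enforces this inequality on the 0/1 points in a stronger way than adding it to the LP does.

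If the inequality holds at all 0/1 points, set $P[v,\gamma]:=P$. If it holds at none, set $P[v,\gamma]:=\emptyset$. Otherwise it is a nonconstant weighted threshold function of the *literals* "$x_i=1$" for $v_i>0$ and "$x_i=0$" for $v_i<0$. Let $\varphi$ be the formula of Theorem 1 in these literals.

Each node $g$ of $\varphi$ receives a flow $(\lambda^g,x^g)\in\mathbb R_{\ge0}\times\mathbb R^n$. As in the DP-embedding of [2], flow is conserved at some nodes and duplicated at others:

- The flow at the root is $(1,x)$.
- The flow at an OR gate is the sum of the flows at its children.
- The flow at an AND gate equals the flow at each of its children.
- A leaf $g$ with literal "$x_i=b$" has its own variables $\xi^g$ and the constraints
$$Mx^g+M'\xi^g\le\lambda^g e,\qquad 0\le x^g\le\lambda^g\mathbf 1,\qquad x_i^g=b\lambda^g .$$

Let $P[v,\gamma]$ be the projection of this system onto $x$. The system is larger than the formulation of $P$ by a factor $n^{O(1)}$.

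**Lemma 6 (cf. [12]).** *We have $P[v,\gamma]\subseteq P$, and:*

*(a) $P[v,\gamma]$ contains every 0/1 point $x\in P$ with $v\cdot x\ge\gamma$.*

*(b) Let $y\in\{0,1\}^n$ satisfy $v\cdot y<\gamma$. Every point of $P[v,\gamma]$ is a convex combination of points $x'\in P$, each of which has $x'_i=1-y_i$ for some index $i$ with $v_i(1-2y_i)>0$.*

*Proof.* The two constant cases are immediate. For (a), route the flow $(1,x)$ to both children at each AND gate and to one true child at each OR gate. All other nodes receive zero flow.

Conversely, take any feasible flow. Starting from the root, keep both children of each OR gate and one child of each AND gate. The flows at the kept leaves sum to $(1,x)$. At such a leaf, either the flow is zero, or $x^g/\lambda^g$ is a point of $P$ that satisfies the literal. This shows that $x\in P$.

In the situation of (b), the root is false at $y$. We can always keep a false child at an AND gate, and then all kept leaves are false at $y$. A literal that is false at $y$ reads $x_i=1-y_i$ with $v_i(1-2y_i)>0$. ∎

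We will also intersect polytopes and take convex hulls of their unions. The latter is an OR gate whose leaves carry different systems and no literals [3]. For both operations the sizes add, up to a constant factor.

## 4 A Formulation for All Knapsack Cover Inequalities

Let $P:=\{x\in[0,1]^n: d\cdot x\ge u\}$. We call a triple $(L,\eta,m)$ *relevant* if

- $L=\{i:d_i\ge\tau\}$ for some number $\tau$;
- $\eta$ is a power of two with $1\le\eta\le u$;
- $m$ is an integer with $u/\eta-2(n+1)<m<u/\eta$.

There are $O(n^2\log(2u))$ relevant triples. For each of them, set $q_i:=\lfloor d_i/\eta\rfloor$ for $i\in L$ and $q_i:=0$ otherwise, and define
$$Q_{L,\eta,m}:=\operatorname{conv}\big(\{x\in P:q\cdot x\le m\}\ \cup\ P[q,m+1]\big).$$
Let $Q_{\mathrm{KC}}$ be the intersection of these polytopes. By Lemma 6(a), it contains all 0/1 points of $P$.

**Lemma 7.** *Every point of $Q_{\mathrm{KC}}$ satisfies all inequalities* (KC).

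*Proof.* Fix a set $A$ with $u_A>0$, and let $y$ be its incidence vector. Let $L:=\{i:d_i\ge u_A\}$, and let $\eta$ be the power of two with $\eta\le u_A<2\eta$. With the corresponding vector $q$, put $m:=q\cdot y$ and $r:=d-\eta q$.

For $i\in L$ we have $r_i<\eta\le u_A$, and for $i\notin L$ we have $r_i=d_i<u_A$. Thus $0\le r_i\le\min\{d_i,u_A\}$ for all $i$. The triple $(L,\eta,m)$ is relevant, because
$$0<u-\eta m=u_A+r\cdot y\le(n+1)u_A<2(n+1)\eta .$$

It suffices to verify the inequality for $A$ on the two sets that define $Q_{L,\eta,m}$. If $x\in P$ and $q\cdot x\le m$, then
$$\sum_{i\notin A}\min\{d_i,u_A\}x_i\ \ge\ r\cdot x-r\cdot y\ =\ d\cdot x-d(A)+\eta(m-q\cdot x)\ \ge\ u_A .$$

Next let $x\in P[q,m+1]$. Since $q\cdot y<m+1$, Lemma 6(b) writes $x$ as a convex combination of points $x'\in P$, each with $x'_i=1$ for some $i\in L\setminus A$. This coordinate alone contributes $u_A$ to the left-hand side of (KC). ∎

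**Theorem 2.** *Given positive integers $d_1,\dots,d_n,u$, one can construct in polynomial time an extended formulation of size $n^{O(1)}\log(2u)$ whose projection contains every 0/1 solution of $d\cdot x\ge u$, lies in $P$, and satisfies all knapsack cover inequalities exactly.*

For a 0/1 covering program with nonnegative integer data, we apply Theorem 2 to every row and intersect the results. The resulting LP has polynomial size and is at least as strong as the relaxation with all inequalities (KC) of all rows. For example, its integrality gap for minimum knapsack is at most 2, by [9].

## 5 An Exact Formulation for Bounded Profits

We turn to packing. Let $P:=\{x\in[0,1]^n:d\cdot x\le u\}$ and fix an integer $W\ge1$.

For each multiplier $\mu\in\{k/d_i: 0\le k\le W,\ 1\le i\le n\}$, with $k$ an integer, we partition the tasks into classes. Let $c_i$ be an element of $\{0,\dots,W+1\}$ nearest to $\mu d_i$, and let $C_k:=\{i:c_i=k\}$. For each vector of counts $\nu\in\{0,\dots,n\}^{W+2}$, define
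$$R^0:=\Big\{x\in P:\ \sum_{i\in C_k}x_i=\nu_k\ \text{ for } k=0,\dots,W+1\Big\}.$$
Let $\mathcal I$ consist of the following inequalities, all of which are valid for $R^0$:
$$\pm\sum_{i\in C_k}x_i\ \ge\ \pm\nu_k\qquad(0\le k\le W+1), \tag{7}$$
$$\sum_i(\theta_{c_i}-d_i)x_i\ \ge\ \sum_k\theta_k\nu_k-u\qquad\big(\theta\in\{0,d_1,\dots,d_n\}^{W+2}\big). \tag{8}$$
We write each of them as $v\cdot x\ge\gamma$ and define
$$R^{t+1}:=\bigcap_{(v,\gamma)\in\mathcal I}R^t[v,\gamma].$$
Making the dependence on $\mu$ and $\nu$ explicit, our relaxation is
$$Q_W:=\bigcap_\mu\ \operatorname{conv}\bigcup_\nu R^{2W}_{\mu,\nu}.$$
By Lemma 6(a), it contains every 0/1 point of $P$. Each of the $2W$ iterations multiplies the size by $n^{O(W)}$, and there are $n^{O(W)}$ pairs $(\mu,\nu)$. The total size is therefore $n^{O(W^2)}$.

Now fix profits $w\in\{0,\dots,W\}^n$, and let $\mathrm{OPT}$ be the integer optimum. A vertex of $P$ has at most one fractional coordinate, so $\max_{x\in P} w\cdot x\le\mathrm{OPT}+W$. By LP duality, there is a $\mu\ge0$ with
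$$\mu u+\sum_i\max\{w_i-\mu d_i,0\}\ \le\ \mathrm{OPT}+W. \tag{9}$$
The left-hand side is minimized at 0 or at a breakpoint $w_i/d_i$, so we may take $\mu$ to be one of our multipliers. We fix this $\mu$ and an arbitrary $\nu$.

Call task $i$ *free* if $w_i=c_i$, and *pinned* otherwise. A pinned task has the *preferred value* $y_i:=1$ if $w_i>c_i$, and $y_i:=0$ if $w_i<c_i$. By the choice of $c_i$, we have $w_i-\mu d_i\ge1/2$ in the first case and $w_i-\mu d_i\le-1/2$ in the second. A point $x$ *deviates on* a set $J$ of pinned tasks if $x_i=1-y_i$ for all $i\in J$.

**Lemma 8.** *Let $0\le t\le2W$. If $x\in R^t$ deviates on a set $J$ of $2W-t$ pinned tasks, then $w\cdot x\le\mathrm{OPT}$.*

*Proof.* We use induction on $t$. For $t=0$, note that $w\cdot x\le\mu u+\sum_i(w_i-\mu d_i)x_i$. Compared with the left-hand side of (9), each task in $J$ lowers this expression by at least $1/2$. Since $|J|=2W$, the claim follows.

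Now let $x\in R^{t+1}$ deviate on $J$, where $|J|=2W-t-1$. Let $B$ be the set of 0/1 vectors that deviate on $J$ and take the preferred value on all other pinned tasks. The free coordinates are unrestricted in $B$.

*Case 1: some $x^*\in B$ lies in $R^0$.* The points $x$ and $x^*$ have the same counts, so $c\cdot x=c\cdot x^*$. They agree on $J$, and on every other coordinate $x^*_i$ maximizes $(w_i-c_i)x_i$. Hence $w\cdot x\le w\cdot x^*\le\mathrm{OPT}$.

*Case 2: $B\cap R^0=\emptyset$.* We first show that some inequality in $\mathcal I$ is violated by all of $B$. If no member of $B$ has the counts $\nu$, then some $\nu_k$ lies outside the interval of counts that $B$ attains on $C_k$. In that case one of the inequalities (7) works.

Otherwise, let $\bar x$ be a member of $B$ with counts $\nu$ and minimum total demand. Then $d\cdot\bar x>u$, and in each class $\bar x$ selects free tasks of smallest demand. Let $\theta_k$ be the largest demand of a selected free task in $C_k$, or 0 if there is none. Then $\bar x$ maximizes the left-hand side of (8) over $B$. Its value there is $\sum_k\theta_k\nu_k-d\cdot\bar x$, which is smaller than the right-hand side.

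Let $v\cdot x\ge\gamma$ be the inequality just found, and let $x^*$ maximize $v$ over $B$. We have $x\in R^t[v,\gamma]$ and $v\cdot x^*<\gamma$. By Lemma 6(b), $x$ is a convex combination, with positive coefficients, of points $x'\in R^t$. Each of them has $x'_i=1-x^*_i$ for some index $i$ with $v_i(1-2x_i^*)>0$.

Such an index $i$ is pinned, because flipping a free coordinate cannot increase $v\cdot x^*$. Since $x$ is integral on $J$, each $x'$ agrees with $x$ on $J$, and hence with $x^*$. Therefore $i\notin J$, and $x'$ deviates on $J\cup\{i\}$. By induction $w\cdot x'\le\mathrm{OPT}$, and so $w\cdot x\le\mathrm{OPT}$. ∎

Applying Lemma 8 with $t=2W$ and $J=\emptyset$, for every $\nu$, gives our last theorem.

**Theorem 3.** *For all positive integers $d_1,\dots,d_n,u,W$ there is an extended formulation of size $n^{O(W^2)}$ whose projection $Q_W$ contains all 0/1 solutions of $d\cdot x\le u$ and satisfies*
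$$\max_{x\in Q_W}w\cdot x=\max\{w\cdot x:\ x\in\{0,1\}^n,\ d\cdot x\le u\}\qquad\text{for all } w\in\{0,\dots,W\}^n .$$
*For fixed $W$ it can be constructed in polynomial time.*

Complementing the variables gives the same statement for minimum knapsack with costs in $\{0,\dots,W\}$. For UFPP and fixed $W$, we can apply Theorem 3 to every edge. This gives a polynomial-size LP that satisfies every inequality with coefficients in $\{0,\dots,W\}$ that is valid for the constraint of some single edge. We leave open whether the size in Theorem 3 can be made polynomial in both $n$ and $W$.
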